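# The Price of a Worst-Case Guarantee in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how small the regret at a given instance of a finite-armed structured bandit can be when the learner must also keep a worst-case guarantee over the whole model class. For an arbitrary class with regular observation noise, we identify an index that determines the optimal order of regret at every instance with a unique best arm. The lower bound holds at every horizon, and a single "trust till failure" algorithm attains its order at all such instances. This gives a necessary and sufficient condition for bounded regret to be compatible with the guarantee. For semialgebraic classes under an anytime $O(\sqrt t)$ guarantee, exactly three orders occur: $1$, $\log\log\log t$ and $\log t$. Moreover, for Gaussian arms with a known optimal mean, we show that the optimal regret under this guarantee is $(1+o(1))\sum_{a:\Delta_a>0}\Delta_a^{-1}\log\log\log t$.

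## 1 Introduction

Prior knowledge that links the arms of a bandit can remove the need to explore forever. If observations of the best arm suffice to confirm that it is the best, the regret can stay bounded [1, 3, 15, 16]. An equally standard demand is a worst-case guarantee, such as regret $O(\sqrt t)$ uniformly over all instances. Without structure, this guarantee is compatible with optimal instance-dependent regret [18].

With structure, the relation is much less clear. Lattimore and Munos [16] obtained bounded regret when the best arm can be confirmed from an approximation of its mean, and a logarithmic lower bound when even the exact mean does not suffice. The *ambiguous* instances in between have remained without a characterization. Jun and Zhang [12] showed that the two demands can conflict: following the asymptotically optimal allocation may cost linear worst-case regret.

Huang and He [11] met a similar conflict in Tiered RL. Their high-tier learner follows a low-tier recommendation as long as a check on that action's own value is passed. Under their Optimal Value Dominance condition, a wrong recommendation produces the data that refutes it, while a right one can be followed with constant regret. We carry this idea over to structured bandits, where the model class plays the role of the dominance condition, and ask: **Given a model class and a worst-case guarantee, (1) what is the smallest order of regret that the guarantee allows at each instance, and (2) can one algorithm attain it at all instances?** We answer both questions for instances with a unique best arm.

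**Our first contribution** is the *verification index* $\Gamma(t)$ and, in Sec. 3, a lower bound of order $\Gamma(t)$ at every horizon. The guarantee sets a deadline for abandoning an arm of any given gap. The index measures how far these deadlines must be postponed before the best arm is likely to survive all of them.

As **our second contribution**, in Sec. 4, we give one algorithm that keeps the guarantee and has regret $O(\Gamma(t))$ at every such instance. This settles the ambiguous case under a worst-case guarantee: bounded regret is possible exactly when an explicit series converges. It also yields the trichotomy for semialgebraic classes, and a separation between known and unknown horizons.

As **our third contribution**, in Sec. 5, we find the exact leading constant when the optimal mean is known. Bounded regret has been known to be possible there since 1984 [15]. We show that no anytime algorithm with the minimax rate has it.

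### 1.1 Closely Related Work

The Graves–Lai theory [9, 5, 19] identifies the coefficient of $\log t$ for algorithms that are consistent at each instance separately. When that coefficient is zero, it does not determine the order of the regret. Bounded regret was proved for finite classes in [1, 12], and under a positive separation condition in [16, 10]. For linear bandits, [14] combines asymptotic optimality with a near-optimal worst-case bound. Our results need neither finiteness nor separation. Our lower bounds use the uniformity of the guarantee and do not apply to merely consistent algorithms.

For a known optimal mean, [8] gives a finite-time bounded-regret analysis. A logarithmic lower bound on gap-rescaled regret was claimed in [3, Thm. 8], but its authors later reported that the proof is incorrect. Our alternatives in Sec. 5 have the same form as theirs.

We borrow several tools. The two tiers, the self-correcting check and the "trust till failure" rule come from [11]. Summing stopping probabilities over scales goes back to Farrell [6] and to the gap-entropy lower bound of [4]. Our low tier is a variant of LUCB and UGapE [13, 7], biased towards the leader to reduce its regret, an objective studied in [21].

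## 2 Preliminary and Problem Formulation

**Structured Bandits** There are $A\ge2$ arms. A model $M$ assigns to each arm $a$ a distribution $M_a$ on $\mathbb R^D$, with mean $x_a(M)\in[0,1]^D$ and 1-sub-Gaussian coordinates. Pulling $a$ reveals an independent draw from $M_a$. Its first coordinate is the reward, with mean $\mu_a(M)$. The learner knows a class $\mathcal M$ containing the true model. Let $\Delta_a(M)=\max_b\mu_b(M)-\mu_a(M)$, and let $N_a(t)$ count the pulls of $a$ in the first $t$ rounds. Then
$$\mathrm{Regret}_t(M)=\sum_a\Delta_a(M)\,\mathbb E_M[N_a(t)].$$

**Worst-Case Guarantees** An *envelope* with exponent $\alpha\in[\frac12,1)$ is a nondecreasing function $\rho$ on $[1,\infty)$ with $\rho(t)\ge\sqrt t$ and $\rho(2t)\le2^\alpha\rho(t)$. Examples are $t^\alpha$, $\sqrt{t\log(et)}$, and $\sqrt{t\vee T}$ for a known horizon $T$. An algorithm is *$(C,\rho)$-robust up to $T$*, where $C\ge1$, if
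$$\mathrm{Regret}_t(M')\le C\rho(t)\qquad\text{for all }M'\in\mathcal M\text{ and }t\le T.$$
It is *$\rho$-robust* if one $C$ works for all $T$.

**Frequently Used Notations** Norms and distances refer to the sup norm, $\inf\emptyset=\infty$, and $\log$ is the natural logarithm. For $j\ge0$, let $\gamma_j=\rho(2^j)/2^j$, which decreases to zero. This is the gap that the envelope tolerates for $2^j$ rounds.

### 2.1 Assumptions and Characterization of Instance Complexity

**Assumption 1.** The instance $M\in\mathcal M$ under study has a unique optimal arm $a^*$.

Other members of $\mathcal M$ may have ties. We write $\Delta_a=\Delta_a(M)$, $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$ and $H=\sum_{a\ne a^*}1/\Delta_a$. The next assumption is used only for lower bounds.

**Assumption 2.** There is $\kappa\ge1$ such that, for all $a$ and all $M',M''\in\mathcal M$,
$$1+\chi^2(M'_a\|M''_a)\le\exp\big(\kappa\|x_a(M')-x_a(M'')\|^2\big).$$

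Gaussian observations with identity covariance satisfy it with $\kappa=D$. For finitely many outcomes, append the outcome's indicator vector to the reward. If each arm has the same support in all models, with probabilities at least $p_0$, then $\kappa=D/p_0$ works. This includes such classes of episodic tabular MDPs, with deterministic policies as arms.

**Definition 2.1 (Separation Profile).** For $\gamma>0$, let
$$d(\gamma)=\inf\big\{\|x_{a^*}(M')-x_{a^*}(M)\|:\ M'\in\mathcal M,\ \Delta_{a^*}(M')\ge\gamma\big\},\qquad d_j=d(\gamma_j).$$

The function $d$ is nondecreasing. The sufficient condition of [16] gives $\inf_\gamma d(\gamma)>0$, and the condition for their logarithmic lower bound gives $d(\gamma)=0$ for some $\gamma$. If the optimal value of $M$ dominates that of every model in the class, in the spirit of [11], then $d(\gamma)\ge\gamma$.

**Definition 2.2 (Verification Index).**
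$$\Gamma(t)=\min\Big\{m\in\{1,2,\dots\}:\ \sum_{j\ge0:\ 2^{m+j}\le t}\exp\big(-2^{m+j}d_j^2\big)\le\frac12\Big\}.$$

The sum is nonincreasing in $m$ and nondecreasing in $t$. Hence $\Gamma$ is nondecreasing, and $1\le\Gamma(t)\le1+\log_2t$.

## 3 Lower Bound Results: What a Worst-Case Guarantee Forces

Suppose a learner pulls the arms other than $a^*$ about $m$ times in total. Under any alternative, these observations are misleading with probability $2^{-O(m)}$. If $a^*$ has gap $\gamma_j$ in the alternative, the guarantee therefore forces the learner to leave it within $2^{j+O(m)}$ rounds, using only observations of $a^*$. Each scale $j$ then creates a chance of a false alarm under $M$, and we show that these chances add up. The proof is in Appx. A.

**Theorem 3.1.** *Under Assump. 1 and 2, every algorithm that is $(C,\rho)$-robust up to $T$ satisfies*
$$\mathrm{Regret}_T(M)\ge\frac{\Delta_{\min}}{3\kappa}\Big((1-\alpha)\,\Gamma(T)-\log_2C-14\kappa\Big).$$

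## 4 Robust Exploitation in a General Model Class

In Sec. 4.1, we match the order of Thm. 3.1. In Sec. 4.2, we evaluate the index.

### 4.1 Trust till Failure with Growing Deadlines

The algorithm has three components that share no data. A low tier certifies arms, a high tier trusts them, and a base algorithm fills the time between low-tier pulls.

**Condition 1.** `Base` is an anytime algorithm with regret at most $c_0\sqrt{An}$ after $n$ rounds on every model, for an absolute constant $c_0$. Its regret is $O(n^{1/5})$ on each fixed model with a unique optimal arm.

Appx. B.1 gives such an algorithm. Define
$$X_{b,i}=\{x_b(M'):\ M'\in\mathcal M,\ \Delta_b(M')\ge\gamma_i\},\qquad w_k=\sqrt{2\log(8D)/2^k},\qquad \ell_s=\log(2As^4).$$

> **Algorithm 1: Certify, Then Trust till Failure** (parameter $\beta\in(0,\log2]$)
>
> Pull each arm once to initialize the low-tier counts $n_a$ and mean rewards $\hat\mu_a$. Set the level $m\gets1$.
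>
> **For** iterations $s=1,2,\dots$:
> 1. Let $r_a=\sqrt{2(\beta m+\ell_s)/n_a}$ and $U_a=\hat\mu_a+r_a$. Let $b$ maximize $U_a$, and let $b'$ maximize $U_a$ over $a\ne b$.
> 2. If $\hat\mu_b-r_b\ge U_{b'}$, call `Trust`$(b,m)$. When it returns, set $m\gets m+1$.
> 3. Otherwise *probe*: pull $b$ if $n_b<m\,n_{b'}$, and $b'$ if not, and update the low-tier data. If this is the $i$-th probe, continue `Base` for $2i-1$ rounds.
>
> **`Trust`$(b,m)$:** For $j=0,1,\dots$, pull $b$ until this call has $2^{m+j}$ observations, with mean $\hat x_j$. Return if $\mathrm{dist}(\hat x_j,X_{b,i})\le w_{m+i}$ for some $i\le j$.

**Key Insights: Confidence Pays for Later Deadlines** The check in `Trust` asks whether the arm's own observations are compatible with a model in which it is bad. At level $m$, an arm of gap $\gamma_i$ is dropped after about $2^{m+i}$ rounds. This is $2^m$ times later than the envelope allows, but with $\beta=\log2$ a wrong certificate has probability below $2^{1-m}$. Each further level costs only $O(H)$ regret. A few levels above $\Gamma(t)$, the best arm is likely to pass every check up to time $t$. The proof is in Appx. B.

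**Theorem 4.1.** *Run Alg. 1 with $\beta=\log2$ under Cond. 1. For an absolute constant $c_1$, all $M'\in\mathcal M$ and all $t$,*
$$\mathrm{Regret}_t(M')\le c_1\sqrt{At}+16\rho(t).$$
*Moreover, for every $M$ satisfying Assump. 1 and all $t$,*
$$\mathrm{Regret}_t(M)\le(\log4)\,H\,\Gamma(t)+C_M\,\Gamma(t)^{4/5}+4n_\rho .$$
*Here $n_\rho=\min\{2^j:\gamma_j\le\Delta_{\min}\}$, and $C_M$ depends only on $M$ and `Base`.*

Thus $\Gamma(t)$ is the optimal order of regret among $\rho$-robust algorithms, up to additive and multiplicative constants that do not depend on $t$.

### 4.2 When Bounded Regret Is Compatible with the Guarantee

The following results hold under Assump. 1 and 2, and are proved in Appx. C.

**Corollary 4.2 (Series Test).** *Some $\rho$-robust algorithm has bounded regret at $M$ if and only if*
$$\sum_{j\ge0}\exp(-\lambda2^jd_j^2)<\infty\qquad\text{for some }\lambda>0.$$
*Alg. 1 has bounded regret at all such instances simultaneously.*

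We say that $M$ has *exponent* $p\in(0,\infty)$ if $d(\gamma)\asymp\gamma^p$ as $\gamma\downarrow0$. It has exponent $0$ if $\inf_\gamma d(\gamma)>0$, and exponent $\infty$ if $d$ vanishes near zero.

**Corollary 4.3 (Trichotomy).** *Let $\rho(t)=t^\alpha$ and $p^*=\frac1{2(1-\alpha)}$. At an instance with exponent $p$, the optimal regret of $\rho$-robust algorithms is*
$$O(1)\ \text{ if }p<p^*,\qquad\Theta(\log\log\log t)\ \text{ if }p=p^*,\qquad\Theta(\log t)\ \text{ if }p>p^*.$$
*If the set $\{(x_a(M'))_a:M'\in\mathcal M\}$ is semialgebraic, then $M$ always has an exponent.*

For example, take Gaussian arms whose means sum to at most one. Then $d(\gamma)=(\mu_{a^*}-\frac{1-\gamma}2)_+$ for $\gamma\le1$. Under an anytime $O(\sqrt t)$ guarantee, the optimal regret is bounded, triply logarithmic or logarithmic according as $\mu_{a^*}$ is above, equal to or below $\frac12$.

**Corollary 4.4 (Known Horizon).** *There are algorithms, one for each horizon $T$, with worst-case regret $O(\sqrt T)$ and regret $O(1)$ at $M$, if and only if $\liminf_{\gamma\downarrow0}d(\gamma)/\gamma>0$.*

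**Comparison with [16]** A ratio condition of this last type is suggested by the discussion of ambiguous examples in [16]. After rescaling, the counter-examples (c) and (d) there have $d(\gamma)\asymp\gamma$. For any such profile, our results give three conclusions:

- With a known horizon, bounded regret and an $O(\sqrt T)$ guarantee are compatible.
- With an unknown horizon, an $O(\sqrt t)$ guarantee costs $\Theta(\log\log\log t)$.
- Bounded regret is compatible with an anytime envelope of order $\sqrt{t\log\log t}$, and with none of smaller order. This follows from Cor. 4.2, since $2^jd_j^2\asymp\rho(2^j)^2/2^j$.

## 5 Robust Exploitation with a Known Optimal Value

Fix $v\in(0,1]$. Let $\mathcal M_v$ consist of the unit-variance Gaussian bandits with means in $[0,1]$ and largest mean $v$. Here $d(\gamma)=\gamma$ for $\gamma\le v$, and we can find the exact constant.

**Theorem 5.1.** *On $\mathcal M_v$, every $\sqrt t$-robust algorithm satisfies, at every $M$ with a unique optimal arm,*
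$$\liminf_{t\to\infty}\frac{\mathbb E_M[N_a(t)]}{\log\log\log t}\ge\frac1{\Delta_a^2}\qquad\text{for all }a\ne a^*.$$
*Conversely, one algorithm has worst-case regret $O(\sqrt{At})$ at all times and satisfies, at every such $M$,*
$$\lim_{t\to\infty}\frac{\mathrm{Regret}_t(M)}{\log\log\log t}=\sum_{a\ne a^*}\frac1{\Delta_a}.$$

**Algorithm Design and Proof Sketch** Under the envelope $\sqrt t$, postponing a deadline by a factor $2^m$ multiplies the worst-case cost by only $2^{m/2}$. We can therefore halve $\beta$. A further check against $v$ keeps wrong certificates cheap at each fixed instance. Avoiding false alarms at about $\log t$ scales requires $2^m\asymp\log\log t$. Arm $a$ must then be sampled $n$ times, where $e^{-n\Delta_a^2/2}\approx(\log\log t)^{-1/2}$. The proof is in Appx. D.

## 6 Conclusion and Future Work

We determined the order of instance-dependent regret that a worst-case guarantee allows in finite-armed structured bandits. Several questions remain. The constants in Thm. 3.1 and 4.1 depend on the instance and do not match in general. The instance-wise results require a unique best arm. Finally, Alg. 1 computes distances to the sets $X_{b,i}$, which need not be tractable.

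## A Proofs for the Lower Bound

**Lemma A.1 (Change of Measure).** *Let $P,Q$ be the laws of one algorithm interacting with arm distributions $(P_a)$ and $(Q_a)$, where $1+\chi^2(Q_a\|P_a)\le e^{c_a}$. Suppose the event $E$ is determined by the first $n$ rounds, and $\sum_ac_aN_a(n)\le B$ on $E$. Then $Q(E)^2\le e^BP(E)$.*

*Proof.* Let $L_n$ be the likelihood ratio of the first $n$ rounds. The process $L_n^2\exp(-\sum_ac_aN_a(n))$ is a $P$-supermartingale starting at one, so $\mathbb E_P[L_n^2\mathbb I_E]\le e^B$. Apply Cauchy–Schwarz to $Q(E)=\mathbb E_P[L_n\mathbb I_E]$. ∎

**Lemma A.2 (False Alarms Add Up).** *Let $P$ be the law under $M$, and let $\tau$ be a stopping time with $P(\tau>T)\ge\eta>0$. Let $n_j\le T$, $j\in J$, be distinct powers of two. Let $Q^j$ be the law obtained by changing only arm $a^*$, with $1+\chi^2\le e^{c_j}$ in both directions. Put $z_j=n_jc_j$. If $Q^j(\tau>n_j)\le\eta^2/4$ for all $j\in J$, then*
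$$z_j>\tfrac12\ \text{ for all }j\in J,\qquad\sum_{j\in J}e^{-2z_j}\le64/\eta^4.$$

*Proof.* Let $n_j'=\min\{n_j,\lfloor1/(2c_j)\rfloor\}$, with $1/0=\infty$. Lemma A.1 gives
$$\eta^2\le P(\tau>n'_j)^2\le e^{1/2}Q^j(\tau>n_j'),$$
so $Q^j(\tau>n_j')\ge\eta^2/2$. Hence $n_j'<n_j$, which means $z_j>\frac12$. Moreover, the event
$$E_j=\{n_j'<\tau\le n_j\}=\{n_j/(2z_j)<\tau\le n_j\}$$
has $Q^j(E_j)\ge\eta^2/4$. Lemma A.1 in the other direction gives $P(E_j)\ge\eta^4e^{-z_j}/16$.

The events $E_j$ may overlap. However, on every sample path,
$$\sum_j\frac{\mathbb I_{E_j}}{2z_j}\le\sum_{j:\ n_j\ge\tau}\frac{\tau}{n_j}\le2.$$
Taking expectations yields $\sum_je^{-z_j}/z_j\le64/\eta^4$. Finally, $1/z\ge e^{-z}$. ∎

**Proof of Theorem 3.1.** Let $R=\mathrm{Regret}_T(M)$ and $k=\lfloor2R/\Delta_{\min}\rfloor+1$. Let $\tau$ be the round of the $k$-th pull of an arm other than $a^*$. By Markov's inequality, $P(\tau>T)\ge\frac12$. Set
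$$m=\Big\lceil\frac{1.5\kappa k+9+\log_2C}{1-\alpha}\Big\rceil,\qquad n_j=2^{m+j},\qquad J=\{j\ge0:\ n_j\le T,\ d_j<\infty\}.$$

For each $j\in J$, choose $M^j\in\mathcal M$ with $\Delta_{a^*}(M^j)\ge\gamma_j$. On $\{\tau>n_j\}$, arm $a^*$ is pulled at least $n_j-k\ge n_j/2$ times in the first $n_j$ rounds. Since $\rho(n_j)\le2^{\alpha m}\rho(2^j)$, robustness gives
$$P_{M^j}(\tau>n_j)\le\frac{2C\rho(n_j)}{\gamma_jn_j}\le2C\,2^{-(1-\alpha)m}.$$

Let $Q^j$ be the law when arm $a^*$ follows $M^j$ and the other arms follow $M$. This hybrid need not belong to $\mathcal M$. Apply Lemma A.1 with $c_{a^*}=0$ and $c_a=\kappa$ for the other arms:
$$Q^j(\tau>n_j)^2\le e^{\kappa k}\cdot2C\,2^{-(1-\alpha)m}\le\tfrac1{256}.$$

Thus Lemma A.2 applies with $\eta=\frac12$ and $c_j=\kappa\|x_{a^*}(M^j)-x_{a^*}(M)\|^2$. Its two conclusions give
$$\sum_{j\in J}e^{-18z_j}\le1024\,e^{-8}<\tfrac12.$$
As $J$ is finite, we may let each $c_j$ approach $\kappa d_j^2$. This shows $\Gamma(T)\le m+\lceil\log_2(18\kappa)\rceil$. Using $1-\alpha\le\frac12$ and $\kappa\ge1$,
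$$(1-\alpha)\Gamma(T)\le1.5\kappa k+10+\log_2C+\tfrac12\log_2(18\kappa)\le\frac{3\kappa R}{\Delta_{\min}}+\log_2C+14\kappa.\qquad∎$$

## B Proofs for a General Model Class

### B.1 An Algorithm Satisfying Condition 1

MOSS [2] with known horizon $n$ has regret at most $39\sqrt{An}+\sum_a\Delta_a$ on every 1-sub-Gaussian bandit [17, Thm. 9.1]. Gaps are at most one, so its regret is also at most $n$, and hence at most $40\sqrt{An}$.

Use epochs of lengths $n=1,2,4,\dots$, each with fresh data. Put $u=\lceil n^{1/5}\rceil$ and $\epsilon_n=\sqrt{2\log(2An)/u}$. If $Au\le\sqrt n$, pull each arm $u$ times. If one empirical mean then exceeds all others by more than $2\epsilon_n$, commit to that arm for the rest of the epoch. In all other cases, run MOSS for the rest of the epoch.

With probability at least $1-1/n$, all these empirical means are $\epsilon_n$-accurate, and any commitment is correct. So an epoch costs at most $\sqrt n+1+40\sqrt{An}$. At a fixed model with a unique optimal arm, accuracy also forces commitment for all large $n$, and the cost is at most $Au+1$. Summing over epochs proves Cond. 1.

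### B.2 Some Basic Lemmas

We draw independent observation sequences in advance for each arm, separately for the low tier, for `Base`, and for each level of `Trust`. Which component acts in which round does not depend on the data of `Base`. Let $\hat\mu_{a,n}$ be the mean of the first $n$ low-tier rewards of arm $a$. At iteration $s$, we have $m\le s$ and $n_a\le s$. Let $W_m$ be the event that `Trust` is called at level $m$ on a suboptimal arm.

**Lemma B.1 (Wrong Certificates).** *Under every model, $\sum_{m\ge1}e^{\beta m}\Pr(W_m)\le2$.*

*Proof.* If $|\hat\mu_a-\mu_a|\le r_a$ for all $a$, a certified arm is optimal. A union bound over $s\ge m$, arms $a$ and counts $n\le s$ gives
$$\Pr(W_m)\le\sum_{s\ge m}2As\,e^{-\beta m-\ell_s}=e^{-\beta m}\sum_{s\ge m}s^{-3}.$$
Finally, $\sum_m\sum_{s\ge m}s^{-3}=\sum_ss^{-2}<2$. ∎

**Lemma B.2 (Behavior of Trust).**

1. *Under $M'\in\mathcal M$ with $\Delta_b(M')\ge\gamma_i$, the call `Trust`$(b,m)$ lasts at most $2^{m+i+1}$ rounds in expectation.*
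2. *Let $k_0=\lceil\log_2(8\log_2(16D))\rceil$ and $m\ge\Gamma(t)+k_0$. Under $M$, the call `Trust`$(a^*,m)$ returns within $t$ rounds with probability at most $\frac14$.*

*Proof.* (1) Since $x_b(M')\in X_{b,i}$, passing checkpoint $j=i+r$ requires $\|\hat x_j-x_b(M')\|>w_{m+i}$. This has probability at most $2D(8D)^{-2^r}\le4^{-2^r}$. The expected length is therefore at most
$$2^{m+i}\Big(1+\sum_{r\ge0}2^r4^{-2^r}\Big)\le2^{m+i+1}.$$

(2) Write $m=\Gamma(t)+k$. Only indices $i$ with $2^{\Gamma(t)+i}\le t$ and $d_i<\infty$ can cause a return within $t$ rounds. For these, put $u_i=2^{\Gamma(t)+i}d_i^2$. Then $\sum_ie^{-u_i}\le\frac12$, and in particular $u_i\ge\log2$. Thus $2^{m+i}d_i^2\ge8\log(16D)$, which gives $w_{m+i}\le d_i/2$.

Since $d_i=\mathrm{dist}(x_{a^*}(M),X_{a^*,i})$, a return caused by $i$ at checkpoint $i+r$ requires $\|\hat x_{i+r}-x_{a^*}(M)\|\ge d_i/2$. This has probability at most $2D\exp(-2^{k+r-3}u_i)$. For $q\ge1$, we have $\sum_ie^{-qu_i}\le(\sum_ie^{-u_i})^q\le2^{-q}$. The total probability is therefore at most
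$$2D\sum_{r\ge0}2^{-2^{k+r-3}}\le2D\sum_{r\ge0}(16D)^{-2^r}\le\tfrac14.\qquad∎$$

The next lemma also applies to any modified `Trust` that uses only its own data and lasts at least one round.

**Lemma B.3 (Regret outside Trust).** *Fix $t$ and an integer $m_0\ge1$. Suppose that under $M$, for every $m\ge m_0$, `Trust`$(a^*,m)$ returns within $t$ rounds with probability at most $\frac12$. Then the regret incurred outside `Trust` in the first $t$ rounds is at most $2\beta Hm_0+C_Mm_0^{4/5}$.*

*Proof.* The constant $C_M$ may change from line to line. We may assume $t>A$. Let $S$ be the last iteration begun by round $t$, and let $\bar m$ be its level.

**Step 1: The number of levels.** If $\bar m\ge m+1$, the level-$m$ call began and returned within the first $t$ rounds. Its data are fresh, so for $m\ge m_0$,
$$\Pr(\bar m\ge m+1)\le\Pr(W_m)+\tfrac12\Pr(\bar m\ge m).$$
By Lemma B.1, the finite sum $\Sigma=\sum_{m\ge m_0}\Pr(\bar m\ge m+1)$ satisfies $\Sigma\le2+\frac12(1+\Sigma)$. Hence $\mathbb E[\bar m]\le m_0+5$.

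**Step 2: Which arms are probed.** Call $s$ *good* if $|\hat\mu_{a,n}-\mu_a|\le\sqrt{2\ell_s/n}$ for all $a$ and $n\le s$. The number $Z$ of indices that are not good satisfies $\mathbb E[Z]\le\sum_ss^{-3}\le2$.

Consider a probe at a good iteration $s$ of level $m$. Put $\sigma=\sqrt{2(\beta m+\ell_s)}$ and $\xi=\sqrt{2\ell_s}$. Then $\mu_a\le U_a\le\mu_a+(\sigma+\xi)/\sqrt{n_a}$ for all $a$. Also $U_b\ge\mu_{a^*}$, and the absence of a certificate means $U_{b'}>U_b-2\sigma/\sqrt{n_b}$. Therefore
$$\Delta_b\le\frac{\sigma+\xi}{\sqrt{n_b}},\qquad\Delta_{b'}\le\frac{\sigma+\xi}{\sqrt{n_{b'}}}+\frac{2\sigma}{\sqrt{n_b}}.\tag{1}$$
Since $\sigma\le\sqrt{2\beta m}+\xi$ and $\beta\le\ell_s$,
$$\sigma+\xi+\frac{2\sigma}{\sqrt m}\le F(m,s):=\sqrt{2\beta m}+6\sqrt{2\ell_s}.$$
There are three cases, with $F=F(m,s)$.

- A suboptimal arm $a$ is probed. Either $a=b$, or $a=b'$ and $n_b\ge mn_{b'}$. In both cases, (1) gives $n_a\le F^2/\Delta_a^2$.
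- The arm $a^*=b'$ is probed. Then $b$ is suboptimal, and $n_{a^*}\le n_b\le F^2/\Delta_{\min}^2$.
- The arm $a^*=b$ is probed. Then $n_{b'}>n_b/m$, and the second part of (1) gives $n_{a^*}\le mF^2/\Delta_{\min}^2$.

**Step 3: Summing up.** Let $\bar F=F(\bar m,S)$ and $Y=Z+\bar m$. Counts start at one and increase with each probe. So the probes cost at most $Z+H\bar F^2$, and
$$S\le\bar m+Z+A\bar m\bar F^2/\Delta_{\min}^2.$$
Using $\ell_S\le\log(2A)+8\sqrt S$, we obtain $S\le Z+C_M\bar m^2+C_M\bar m\sqrt S$, and thus $S\le C_MY^2$. It follows that $\ell_S\le C_MY^{3/5}$ and
$$\bar F^2\le2\beta\bar m+C_MY^{4/5}.$$

`Base` acts for at most $S^2\le C_MY^4$ rounds, and $Y$ is independent of its data. By Cond. 1, it costs at most $C_M\mathbb E[Y^{4/5}]$. Initialization costs at most $A$. The claim follows from Jensen's inequality and $\mathbb E[Y]\le m_0+7$. ∎

### B.3 Proof of Theorem 4.1

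**Part 1: The worst-case bound.** Initialization costs at most $\min\{t,A\}\le\sqrt{At}$, and `Base` costs at most $c_0\sqrt{At}$. The $i$-th probe comes after $(i-1)^2$ rounds of `Base`, so there are at most $\sqrt t+1$ probes.

Consider a level-$m$ call on an arm of gap $\Delta>0$. Let $i$ be the least index with $\gamma_i\le\Delta$. By Lemma B.2(1), its expected cost within the horizon is at most
$$\Delta\min\{t,2^{m+i+1}\}.\tag{2}$$
We claim that (2) is at most $2^{m+3}\rho(t)$. This is clear if $i=0$. Otherwise $\Delta<\gamma_{i-1}$, and it suffices to show $\gamma_{i-1}\min\{t,2^{i-1}\}\le2\rho(t)$.

- If $2^{i-1}\le t$, the left side equals $\rho(2^{i-1})\le\rho(t)$.
- If $2^{i-1}>t$, take $j=\lfloor\log_2t\rfloor$. The left side is at most $\gamma_j2^{j+1}=2\rho(2^j)\le2\rho(t)$.

By Lemma B.1, all calls together cost at most $8\rho(t)\sum_m2^m\Pr(W_m)\le16\rho(t)$.

**Part 2: The bound at $M$.** Apply Lemma B.2(1) with $2^i=n_\rho$. All calls together cost at most $\sum_m2^{m+1}n_\rho\Pr(W_m)\le4n_\rho$. By Lemma B.2(2), Lemma B.3 applies with $m_0=\Gamma(t)+k_0$ and bounds the remaining regret. Since $\Gamma(t)\ge1$, the terms involving $k_0$ are absorbed into $C_M\Gamma(t)^{4/5}$. ∎

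## C Proofs for Section 4.2

**Proof of Corollary 4.2.** By Thm. 3.1 and 4.1, bounded regret is possible exactly when $\Gamma$ is bounded. Equivalently, $\sum_{j\ge0}\exp(-2^{m+j}d_j^2)\le\frac12$ for some $m$, which implies the stated condition.

Conversely, suppose the series converges for some $\lambda$. Since $d_j$ is nonincreasing, every $d_j$ must be positive. By dominated convergence, the series tends to zero as $\lambda\to\infty$. ∎

**Proof of Corollary 4.3.** Put $y_j=2^jd_j^2$. For $0<p<\infty$, we have $y_j\asymp2^{j(1-p/p^*)}$ for all $j$ from some $j_0$ on. If $p<p^*$, including $p=0$, the series test applies.

Suppose $p=p^*$. Then $y_j\ge c>0$ for all $j$, and $y_j\le c'$ for $j\ge j_0$. The sum defining $\Gamma$ is at most $(1+\log_2t)e^{-c2^m}$, so $2^{\Gamma(t)}=O(\log\log t)$. At $m=\Gamma(t)$ and for large $t$, the sum therefore contains at least $\frac12\log_2t$ terms of size at least $e^{-c'2^m}$. This forces $2^{\Gamma(t)}=\Omega(\log\log t)$. Hence
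$$\Gamma(t)=\log_2\log\log t+O(1).\tag{3}$$

Suppose $p>p^*$, including $p=\infty$. Then $y_j\le c'2^{-\delta j}$ for some $\delta>0$ and all $j$ from some $j_0$ on. Let $m=\Gamma(t)$ and $j=\lfloor\log_2t\rfloor-m$. Either $j<j_0$, or the $j$-th term of the sum gives $2^my_j\ge\log2$, and so $m\ge\delta j-O(1)$. In both cases $m=\Omega(\log t)$. The bound $\Gamma(t)=O(\log t)$ always holds.

Finally, let the class be semialgebraic. Either $d\equiv\infty$, and the exponent is zero, or $d$ is bounded near zero and semialgebraic there, by the Tarski–Seidenberg theorem. Near $0^+$, a semialgebraic function either vanishes identically or is asymptotic to $c\gamma^p$ with $c\ne0$ and $p$ rational [20]. Boundedness gives $p\ge0$. ∎

**Proof of Corollary 4.4.** Suppose such algorithms exist. Regret is nondecreasing in time, so the algorithm for horizon $T$ is $(C,\sqrt{t\vee T})$-robust up to $T$, with one $C$ for all $T$. By Thm. 3.1, the corresponding indices $\Gamma(T)$ are bounded by a single $m$. For $T=2^{m+j}$, we have $\gamma_j=2^m/\sqrt T$, and the $j$-th term of the sum gives
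$$T\,d\big(2^m/\sqrt T\big)^2\ge\log2.$$
So $d(\gamma)/\gamma$ is bounded below along a geometric sequence tending to zero. Monotonicity of $d$ extends this to all small $\gamma$.

Conversely, the condition gives $d(\gamma)\ge c\gamma$ for all $\gamma>0$, since $d$ is nondecreasing and is infinite beyond one. Run Alg. 1 with $\rho(t)=\min\{\sqrt{t\vee T},t^{3/4}\}$, which is an envelope with $\alpha=\frac34$. Then $\rho(T)=\sqrt T$, and $n_\rho$ is bounded independently of $T$. For $2^j\le T$, we have $2^j\gamma_j^2=\min\{T2^{-j},2^{j/2}\}$. The sum defining $\Gamma(T)$ is thus at most
$$2\sum_{r\ge0}\exp(-c^22^m2^{r/2}),$$
which is below $\frac12$ for some $m$ independent of $T$. Thm. 4.1 finishes the proof. ∎

## D Proof of Theorem 5.1

**Part 1: The lower bound.** Let the algorithm be $(C,\sqrt t)$-robust up to every horizon. Fix $a\ne a^*$ and $\epsilon\in(0,1)$. For large $T$, put
$$h=\log\log\log T,\qquad k=\Big\lfloor\frac{(1-\epsilon)h}{\Delta_a^2}\Big\rfloor,\qquad m=\Big\lceil\frac{(1-\epsilon^2/2)h}{\log2}\Big\rceil.$$
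Let $\tau$ be the round of the $k$-th pull of $a$. We show that $P_M(\tau>T)\to0$. This gives $\mathbb E_M[N_a(T)]\ge(1-o(1))k$, and letting $\epsilon\downarrow0$ proves the claim.

Suppose instead that $P_M(\tau>T)\ge\eta>0$ along a sequence $T\to\infty$. Let
$$n_j=2^{m+j},\qquad J=\{j\ge0:\ 2^{-j/2}\le\Delta_{\min},\ n_j\le T\}.$$
For large $T$, we have $|J|\ge\frac12\log_2T$ and $n_j\ge2k$.

Obtain $M^j\in\mathcal M_v$ from $M$ by raising $\mu_a$ to $v$ and lowering $\mu_{a^*}$ to $v-2^{-j/2}$. In $M^j$, every arm other than $a$ has gap at least $2^{-j/2}$. Robustness therefore gives
$$P_{M^j}(\tau>n_j)\le\frac{C\sqrt{n_j}}{2^{-j/2}n_j/2}=2C\,2^{-m/2}.$$

Let $Q^j$ be the law when only $\mu_{a^*}$ is lowered. With rewards drawn in advance, the event $\{\tau>n_j\}$ depends on arm $a$ only through its first $k$ rewards. Under $Q^j$, their log-likelihood ratio against $M^j$ is Gaussian with mean $k\Delta_a^2/2$ and variance $k\Delta_a^2$. Splitting according to whether it exceeds $(1+\epsilon)k\Delta_a^2/2$,
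$$Q^j(\tau>n_j)\le e^{-\epsilon^2k\Delta_a^2/8}+e^{(1+\epsilon)k\Delta_a^2/2}\cdot2C\,2^{-m/2}\le e^{-\epsilon^2k\Delta_a^2/8}+2Ce^{-\epsilon^2h/4}.$$
This tends to zero uniformly in $j$. For large $T$ in the sequence, Lemma A.2 therefore applies with $c_j=2^{-j}$ and $z_j=2^m$, and gives
$$|J|\exp(-2^{m+1})\le64/\eta^4.$$
But $2^{m+1}=o(\log\log T)$, so the left side is at least $(\log T)^{1-o(1)}$. This is a contradiction.

**Part 2: The upper bound.** Run Alg. 1 with $\rho(t)=\sqrt t$ and $\beta=\frac12\log2$. Add one rule to `Trust`: for every $r\ge0$, return after $2^r$ observations if their mean is below
$$v-\sqrt{2\log(8(r+1)^2)/2^r}.$$
This only shortens calls, so Lemmas B.1 and B.2(1) remain valid.

For the worst case, the index $i$ in (2) satisfies $\Delta\le2^{(1-i)/2}$. Hence (2) is at most
$$\Delta\sqrt{t\,2^{m+i+1}}\le2\cdot2^{m/2}\sqrt t.$$
By Lemma B.1, all calls together cost at most $4\sqrt t$. The other rounds cost $O(\sqrt{At})$, as in Appx. B.3.

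Now fix $M$ with a unique optimal arm. For all large $r$, a suboptimal arm passes the new check at $2^r$ with probability at most $\exp(-2^r\Delta_{\min}^2/8)$. A call on such an arm therefore has expected length bounded independently of $m$. Since $\sum_m\Pr(W_m)\le2$, the total regret inside `Trust` is bounded.

On $a^*$, the new rule fires with probability at most $\sum_r\frac1{8(r+1)^2}<\frac14$. Together with Lemma B.2(2), this verifies the hypothesis of Lemma B.3 for $m_0=\Gamma(t)+k_0$. By (3),
$$\mathrm{Regret}_t(M)\le(\log2)\,H\,\Gamma(t)+O\big(\Gamma(t)^{4/5}\big)=(1+o(1))\,H\log\log\log t.$$
Part 1 supplies the matching lower limit. ∎
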